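\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{suplemma}{Lemma}
\renewcommand{\thesuplemma}{\Alph{suplemma}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\etau}{\eta_{\mathrm{u}}}
\newcommand{\etaf}{\eta_{\mathrm{f}}}
\newcommand{\etat}{\eta_{\mathrm{t}}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\SM}{\textsc{SplitMerge}}

\title{Fair Wrapping with the Optimal Number of Splits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
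An $\alpha$-tree corrects a black-box classifier by rescaling its logit on each leaf. Soen et al.\ bound by $(1/\eps)^{O(\log(1/\eps)/\gamma^2)}$ the number of splits of advantage $\gamma$ needed to reach log-loss $\eps$. We determine the best number that their weak hypothesis assumption can guarantee: it is $\Theta(\gamma^{-3}\log^2(1/\eps))$. The upper bound is attained by a deterministic $\alpha$-tree with shared subtrees. The lower bound holds for every algorithm that calls its weak learner on balanced regions, however it combines the answers. It thus also settles the call complexity of boosting with branching programs, and separates it from that of boosting by reweighting. The original guarantee is informative only for black-boxes of nearly maximal confidence and nearly deterministic targets. We remove both restrictions. If confidences vary by a factor $\rho$ and the level sets of the ideal correction are weakly learnable, the optimal number of splits to come within $\eps$ of the Bayes risk of an arbitrary target is $\Theta(\gamma^{-3}\eps^{-1/2}\log\rho)$.
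\end{abstract}

\section{Introduction}

When a deployed classifier treats some groups badly and cannot be retrained, its outputs can still be corrected. \citet{soen} do this with a wrapper, the $\alpha$-tree, that multiplies the logit of the black-box $\etau$ by a piecewise constant function $\alpha$. A fairness criterion enters through a target posterior $\etat$, and a top-down algorithm moves the wrapped posterior $\etaf$ towards it. Their main theorem concerns convergence: if every split witnesses a Weak Hypothesis Assumption (WHA) with advantage $\gamma$, then $(1/\eps)^{O(\log(1/\eps)/\gamma^2)}$ splits bring the log-loss down to $\eps$.

We would like three more things from such a theorem. Every split is one call to a weak learner and one rule to audit, so we want \textbf{(compactness)}, meaning a bound polynomial in $1/\gamma$. Real black-boxes are more confident on some inputs than on others, and fairness targets are often soft, so we want \textbf{(generality)}. Finally, we want \textbf{(optimality)}: no other algorithm should get more out of the same assumption.

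\textbf{Our contribution} is a convergence result with these three properties, summarized in Table~\ref{tab}. As is done for branching programs, we let an $\alpha$-tree share subtrees, and call the result an \emph{$\alpha$-graph}. Then $11\gamma^{-3}\log^2(3/\eps)$ splits witnessing the WHA suffice (Theorem~\ref{thm-main}). A hierarchy of such graphs approaches the Bayes risk for general black-boxes and targets (Theorem~\ref{thm-general}). Both rates are optimal up to absolute constants, even among algorithms with unlimited memory and arbitrary output rules (Theorem~\ref{thm-lower}). The proofs are in the Supplementary Material.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Setting & \citet{soen} & Upper bound & Lower bound\\
\midrule
Original & $(1/\eps)^{O(\log(1/\eps)/\gamma^2)}$ & $11\gamma^{-3}\log^2\frac3\eps$ & $\frac1{11}\gamma^{-3}\log^2\frac1{4\eps}$\\[3pt]
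Range $\rho$, $0/1$ target & -- & $O(\gamma^{-3}\log^2\frac1\eps)$ & $\Omega(\gamma^{-3}\log^2\frac1\eps)$\\[3pt]
Range $\rho$, any target & -- & $O(\gamma^{-3}\eps^{-1/2}\log\rho)$ & $\Omega(\gamma^{-3}\eps^{-1/2}\log\rho)$\\
\bottomrule
\end{tabular}
\caption{Splits needed for risk $\eps$ (first row) or excess risk $\eps$ (other rows). In the last two rows the wrapper also makes $O(\log\rho)$ comparisons of the black-box's confidence with constants. Theorem~\ref{thm-general} also gives bounds without them.}
\label{tab}
\end{table}

\section{Related Work}

Three lines of work bear on ours.

(I) \emph{Boosting with trees.} The rate of \citet{soen} comes from the analysis of the entropy criterion by \citet{km}. The latter also obtain $(1/\eps)^{O(1/\gamma^2)}$ with the square-root criterion, whose potential we use. Trees without sharing can need $\exp(\Omega(1/\gamma^2))$ leaves (\citealp{km}; see also \citealp{blmt}), so no choice of criterion gives \textbf{(compactness)}.

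(II) \emph{Boosting with branching programs.} Merging leaves is the idea of \citet{mm}. Their booster and martingale boosting \citep{ls05} reach classification error $\eps$ with $O(\gamma^{-4}\log^2(1/\eps))$ nodes. The closest upper bound is that of \citet{ls08}, who freeze nodes far from the decision boundary. Their program routes examples at random, and its size is $\gamma^{-3}$ times logarithms of $1/\eps$ and $1/\gamma$. Merging, freezing and the exponent $3$ in the upper bound are therefore not ours. Our basic routine is deterministic and loses no logarithm of $1/\gamma$, which a tight bound requires. For real-valued targets, \citet{kalai} and \citet{omni} obtain graphs of polynomial size from noisy labels, with correlation-based weak learners that differ from ours. Reducing probability estimation to threshold problems is standard \citep{lz}. What we add is the optimal size, and the treatment of a black-box of varying confidence.

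(III) \emph{Lower bounds.} A booster that may reweight examples freely needs only $O(\gamma^{-2}\log(1/\eps))$ calls \citep{freund}. We know of no earlier proof that the boosters in (II) must use more. Related exponents appear elsewhere. \citet{ms} find a squared logarithm for relay networks, and \citet{bgz} a cubic threshold for the coin problem in small width. \citet{overhang} prove a cubic bound on the number of local moves needed to spread mass on a line. Our adversary makes their extreme move, which pushes the mass in an interval to its endpoints. Our analysis is different: a Moreau envelope of the logarithm of the Bayes risk gives the factors $\gamma^{-3}$ and $\log^2(1/\eps)$ together.

\section{Setting and Motivating Example}\label{sec-setting}

Let $\M$ be a probability measure, true or empirical, on a domain $\X$. Given $X\sim\M$, the label $Y\in\{-1,1\}$ equals $1$ with probability $\etat(X)$. Write $\iota(p)=\log(p/(1-p))$, $\sigma=\iota^{-1}$, $H$ for the binary entropy and $\kl$ for the binary KL divergence. Logarithms are natural. We keep the clipping assumption of \citet{soen}.

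\begin{assumption}\label{as-clip}
For some $B>0$, the normalized logit $u=\iota(\etau)/B$ takes values in $[-1,1]$.
\end{assumption}

We call $|u|$ the \emph{confidence}, and say that the black-box has \emph{range} $\rho\ge2$ if $|u|\ge1/\rho$. A wrapper $\alpha:\X\to\mathbb R$ produces
\[
\etaf=\sigma(\alpha\,\iota(\etau))=\sigma(cu),\qquad\text{where } c=B\alpha .
\]
We work with the \emph{correction} $c$. The risk and the excess risk are
\[
L(\etaf)=\E\log\bigl(1+e^{-Yc(X)u(X)}\bigr),\qquad
\KL(\etat,\etaf)=L(\etaf)-\E H(\etat)=\E\,\kl(\etat\,\|\,\etaf).
\]

\begin{definition}
An \textbf{$\alpha$-graph} is a rooted directed acyclic graph. Each internal node carries a test $h:\X\to\{-1,1\}$ and has one outgoing arc per outcome. Each leaf carries a real value, and $\alpha(x)$ is the value of the leaf that $x$ reaches.
\end{definition}

An $\alpha$-graph unfolds to an $\alpha$-tree of the same depth computing the same function. Any property of $\alpha$-trees that depends only on this function or on the depth carries over.

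To see why \textbf{(generality)} needs more than a faster rate, take $u\equiv1/2$ and $\etat\equiv3/4$. The constant correction $c=2\log3$ is exact. Yet on every tree, the conservative scoring of \citet{soen} gives $c=\log(5/3)$ and $\etaf\approx0.56$, and their audacious scoring gives $c=\log3$ and $\etaf\approx0.63$. The reason is that they minimize upper bounds on the risk. By Jensen's inequality, the entropy in their convergence proof is never below $\E H((1+z_{\mathrm{al}})/2)$, where
\[
z_{\mathrm{al}}=(2\etat-1)\,u
\]
is the \emph{alignment score}. This floor is zero only if $|u|=1$ and $\etat\in\{0,1\}$ almost surely.

To get past the floor, we use the \emph{ideal correction} $c^\star=\iota(\etat)/u\in[-\infty,\infty]$, with $c^\star=0$ where $u=0$. Its \emph{level scores} are, for $t\in\mathbb R$,
\[
z_t(x)=1\ \text{ if } c^\star(x)\ge t,\qquad z_t(x)=-1\ \text{ otherwise.}
\]
When the floor is zero, every $z_t$ equals $z_{\mathrm{al}}$.

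\section{Growing Alpha-Graphs}

Our routine, \SM, takes any \emph{score} $z:\X\to[-1,1]$ as input.

\begin{definition}\label{def-adv}
The \textbf{masses} and the \textbf{position} of a region $A\subseteq\X$ are
\[
a(A)=\int_A\frac{1+z}2\,d\M,\qquad b(A)=\int_A\frac{1-z}2\,d\M,\qquad \theta(A)=\frac12\log\frac{a(A)}{b(A)} .
\]
If both masses are positive, the \textbf{advantage} of a test $h$ on $A$ is
\[
\adv(h;A)=\frac{a(A\cap\{h=1\})}{a(A)}-\frac{b(A\cap\{h=1\})}{b(A)} .
\]
\end{definition}

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Algorithm 1} $\SM(\M,z,\gamma,\eps)$

\smallskip
Step 1: set $\Lambda=\log(3/\eps)$ and $T=\lceil8\Lambda/(3\gamma^2)\rceil$. Cut $(-\Lambda,\Lambda)$ into $\lceil2\Lambda/\gamma\rceil$ intervals of length at most $\gamma$. Make $\X$ the only active region and apply Step 2.2.

Step 2: \textbf{repeat} $T$ times

\quad Step 2.1: split each active region with a test from the weak learner;

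\quad Step 2.2: freeze regions with $\theta\ge\Lambda$ into a leaf $\lambda_+$, and those with $\theta\le-\Lambda$ into $\lambda_-$;

\quad Step 2.3: merge active regions whose positions lie in the same interval.

Step 3: give $\lambda_\pm$ the correction $c=\pm2\Lambda$. Turn each active region $A$ into a leaf with $c=2\theta(A)$.

\textbf{Output} the graph, with $\alpha=c/B$.
\end{minipage}}
\end{center}

Regions of measure zero are sent to $\lambda_+$. On active leaves, Step 3 is the conservative scoring of \citet{soen}. As in their theorem, our assumption is about the splits actually made, so it does not matter how they are found.

\begin{assumption}[WHA]\label{as-wha}
Whenever a region $A$ is split with a test $h$, we have $|\adv(h;A)|\ge\gamma$ for the score in use. Here $\gamma\in(0,1]$.
\end{assumption}

For $z_{\mathrm{al}}$, a split that meets the two conditions of their WHA meets this single one. Section~\ref{sup-wha} proves this and explains a sign convention that their conditions need. For level scores, suitable tests exist on every region as soon as each $z_t$ can be predicted with correlation $\gamma$ under every distribution.

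\begin{lemma}\label{lem-core}
Let $\eps\in(0,1]$. \SM{} makes at most $11\gamma^{-3}\log^2(3/\eps)$ splits. Under Assumption~\ref{as-wha}, its leaves $\lambda$ and their corrections $c_\lambda$ satisfy
\[
\sum_\lambda\Bigl(a(\lambda)\,e^{-c_\lambda/2}+b(\lambda)\,e^{c_\lambda/2}\Bigr)\le\eps .
\]
\end{lemma}

If $\gamma$ is unknown, one can try $1,1/2,1/4,\dots$ until this inequality holds, at a constant factor in cost.

\section{Formal Properties}

\paragraph{Do polylogarithmically many splits suffice? Yes.}
We begin with the setting of the original theorem.

\begin{theorem}\label{thm-main}
Let $\eps\in(0,1]$. Under Assumptions~\ref{as-clip} and~\ref{as-wha}, $\SM(\M,z_{\mathrm{al}},\gamma,\eps)$ achieves $L(\etaf)\le\eps$ with at most
\[
\frac{11}{\gamma^3}\log^2\frac3\eps
\]
splits. The graph has depth at most $\lceil8\log(3/\eps)/(3\gamma^2)\rceil$ and at most $\lceil2\log(3/\eps)/\gamma\rceil+2$ leaves.
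\end{theorem}

\paragraph{Can we approach the Bayes risk for general black-boxes and targets? Yes.}
Theorem~\ref{thm-main} shares the floor of Section~\ref{sec-setting}: for $\eps$ below it, the WHA for $z_{\mathrm{al}}$ must fail at some split. Level scores have no floor. We use them in a binary search for $c^\star$, where each comparison is a run of \SM. The search takes place on a scale adapted to all confidences at once. Its few coarse comparisons are made very accurately, and its many fine ones only with constant accuracy.

\begin{theorem}\label{thm-general}
Suppose that Assumption~\ref{as-clip} holds and the black-box has range $\rho$, and let $\eps\in(0,1]$. There is an algorithm that calls \SM{} on level scores and, under Assumption~\ref{as-wha}, returns an $\alpha$-graph with $\KL(\etat,\etaf)\le\eps$. Its number of splits is
\begin{enumerate}
\item[(a)] $O\bigl(\gamma^{-3}\log^2(\rho/\eps)\bigr)$ if $\etat$ takes values in $\{0,1\}$;
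\item[(b)] $O\bigl(\gamma^{-3}(\eps^{-1/2}\log\rho+\log^2\rho)\bigr)$ for any $\etat:\X\to[0,1]$.
\end{enumerate}
If $O(\log\rho)$ further nodes may compare $|u|$ with constants, the bounds become $O(\gamma^{-3}\log^2(2/\eps))$ and $O(\gamma^{-3}\eps^{-1/2}\log\rho)$. All implied constants are absolute.
\end{theorem}

The black-box may cross $1/2$. If $|u|<1/\rho$ on a set of measure $p$, the bound on the excess risk in (a) and (b) grows by only $O(p\log(2/\eps))$.

\paragraph{Could another algorithm do better? No.}
A WHA of this kind promises a good test on a region once its two classes have been given equal weight. We allow any use of that promise. For a \emph{soft region} $f:\X\to[0,1]$, define masses, position and advantage as in Definition~\ref{def-adv}, with $f\,d\M$ in place of the restriction of $\M$ to $A$.

\begin{definition}\label{def-regional}
A \textbf{regional booster} interacts with a weak learner as follows. At call $n$ it submits a score ($z_{\mathrm{al}}$ or some $z_t$) and a soft region with two positive masses, which is a function of $(u,h_1,\dots,h_{n-1})$. It receives a test $h_n$ of advantage at least $\gamma$ there. After $N$ calls it outputs any function $\alpha$ of $(u,h_1,\dots,h_N)$. Its choices may depend in any way on the joint law of $u$, $\etat$ and the tests received so far.
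\end{definition}

This covers top-down induction, with the search for a split viewed as the call. It also covers our algorithms and the boosters of \citet{mm} and \citet{ls05,ls08}; random routing produces soft regions. A regional booster may reuse tests and never has to merge anything.

\begin{theorem}\label{thm-lower}
Let $0<\gamma\le1/2$.
\begin{enumerate}
\item[(a)] There are an instance with $u\equiv1$ and $\etat\in\{0,1\}$, and a weak learner, such that for all $\eps<1/4$, every regional booster achieving $L(\etaf)\le\eps$ makes at least
\[
\frac1{11\gamma^3}\log^2\frac1{4\eps}
\]
calls. The answers also witness the WHA of \citet{soen}.
\item[(b)] For all $\rho\ge2$ and $0<\eps\le1/2500$, there are an instance of range $\rho$ and a weak learner such that every regional booster achieving $\KL(\etat,\etaf)\le\eps$ makes at least
\[
\frac{\log\rho}{550\,\gamma^3\sqrt\eps}
\]
calls.
\end{enumerate}
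\end{theorem}

Part (a) holds for classification error as well. Compared with free reweighting \citep{freund}, working on balanced regions therefore costs a factor of order $\gamma^{-1}\log(1/\eps)$.

The idea of the proof is that old tests already give advantage $\gamma$ on any cell whose position is far from that of the queried region. The weak learner need only reveal something about cells in a window of positions of width $O(\gamma)$. Such an answer lowers a smoothed log-risk curve by $O(\gamma^2)$ on a set of length $O(\gamma)$. To reach error $\eps$, that curve has to sweep an area of order $\log^2(1/\eps)$.

\section{Fairness Considerations}

As in \citet{soen}, we first split on the sensitive attribute and then treat each group separately. Let $N(\eps)$ be the bound of Theorem~\ref{thm-general}(b), and assume its hypotheses in each group.

\paragraph{Conditional value-at-risk.}
For group risks $L_s$ and a random group $S$, this criterion is $\min_r\{r+\E(L_S-r)_+/(1-\beta)\}$ \citep{wm}. It is monotone in the group risks and commutes with adding a constant to all of them. The Bayes posterior minimizes every $L_s$ at once. With it as the target, $N(\eps)$ splits per group bring the criterion within $\eps$ of its minimum over all posteriors.

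\paragraph{Equality of opportunity.}
The guarantee of \citet[Section 6]{soen} applies once $\KL(\etat,\etaf)\le\eps^4/2$ for a soft ``pushup'' target. Their convergence theorem does not ensure that this ever happens. Theorem~\ref{thm-general} meets the condition with $N(\eps^4/2)$ splits.

\paragraph{Statistical parity.}
Take a target with the same mean in every group. After $N(\eps^2/2)$ splits per group, Pinsker's and Jensen's inequalities give $\E|\etaf-\etat|\le\eps/2$ in each group. The group means of $\etaf$ then differ by at most $\eps$.

\section{Limitations and Conclusion}

We have found, up to absolute constants, how many weak splits fair wrapping requires. Three limitations should be kept in mind. First, the savings rely on sharing. The unfolded tree is large, and the WHA is needed on merged regions, which are unions of tree cells. Second, Theorem~\ref{thm-general} assumes the WHA for level scores, which differ from the alignment score when the floor is positive. It also needs the values of $\etat$: these are available for a designed target, but must be estimated for an unknown Bayes posterior. Third, Theorem~\ref{thm-lower} concerns a worst-case weak learner, and practical ones may do better. We have run no experiments, and the exact leading constants remain open.

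\newpage
\appendix
\renewcommand\thesection{\Roman{section}}
\begin{center}\Huge Supplementary Material\end{center}

\section*{Table of contents}
\noindent
$\hookrightarrow$ Comparing the Weak Hypothesis Assumptions \hrulefill\ Pg \pageref{sup-wha}\\
$\hookrightarrow$ Proof of Lemma~\ref{lem-core} and Theorem~\ref{thm-main} \hrulefill\ Pg \pageref{sup-main}\\
$\hookrightarrow$ Proof of Theorem~\ref{thm-general} \hrulefill\ Pg \pageref{sup-general}\\
$\hookrightarrow$ Proof of Theorem~\ref{thm-lower} \hrulefill\ Pg \pageref{sup-lower}

\section{Comparing the Weak Hypothesis Assumptions}\label{sup-wha}

Let $\E_A$ denote expectation conditional on $X\in A$. Put $Z=Yu(X)$, so that $\E[Z\mid X]=z_{\mathrm{al}}(X)$, and $\bar z=\E_AZ$. With their balanced measure written out, the conditions of \citet{soen} read
\[
\text{(i)}\quad\frac{\E_A[(1-\bar zZ)Zh]}{1-\bar z^2}\ge\gamma,
\qquad\qquad
\text{(ii)}\quad\bar z\,\E_A[(1-Z^2)h]\le0 .
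\]
For the alignment score,
\begin{align*}
\adv(h;A)&=\frac12\,\E_A\Bigl[h\Bigl(\frac{1+Z}{1+\bar z}-\frac{1-Z}{1-\bar z}\Bigr)\Bigr]
=\frac{\E_A[(Z-\bar z)h]}{1-\bar z^2}\\
&=\frac{\E_A[(1-\bar zZ)Zh]}{1-\bar z^2}-\frac{\bar z\,\E_A[(1-Z^2)h]}{1-\bar z^2}.
\end{align*}
Hence (i) and (ii) imply $\adv(h;A)\ge\gamma$. If $|u|\equiv1$, then (ii) is automatic and the left side of (i) equals the advantage.

They print (i) with an absolute value. We read their assumption as requiring (i) and (ii), as displayed above, for the same one of $h$ and $-h$. Some convention of this kind is necessary. Otherwise the constant test $h\equiv-\mathrm{sign}(\bar z)$, which splits nothing, would be a witness with $\gamma=|\bar z|\,\E_A[1-Z^2]/(1-\bar z^2)$.

\section{Proof of Lemma~\ref{lem-core} and Theorem~\ref{thm-main}}\label{sup-main}

\begin{proof}[Proof of Lemma~\ref{lem-core}]
Each round starts with at most one active region per interval. Since $\Lambda>1\ge\gamma$, the number of splits is at most
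\[
T\,\Bigl\lceil\frac{2\Lambda}\gamma\Bigr\rceil\le\frac{11\Lambda}{3\gamma^2}\cdot\frac{3\Lambda}\gamma=\frac{11\Lambda^2}{\gamma^3}.
\]
Let $\Phi=\sum2\sqrt{a(A)b(A)}$, summed over the active regions. Initially $\Phi\le1$.

\emph{Splitting.} Suppose fractions $x$ of $a(A)$ and $y$ of $b(A)$ go to the child $\{h=1\}$, so that $|x-y|\ge\gamma$. By Cauchy--Schwarz, the contribution of $A$ is multiplied by
\[
\sqrt x\sqrt y+\sqrt{1-y}\sqrt{1-x}\le\sqrt{(1+x-y)(1+y-x)}\le e^{-\gamma^2/2}.
\]

\emph{Freezing} only removes terms from $\Phi$.

\emph{Merging.} Consider regions with masses $a_i,b_i$ and positions $\theta_i$ within $\gamma/2$ of a point $m$. Put $a=\sum a_i$ and $b=\sum b_i$. Then
\[
2\sqrt{ab}\le e^{-m}a+e^mb=\sum_i2\sqrt{a_ib_i}\,\cosh(\theta_i-m)\le e^{\gamma^2/8}\sum_i2\sqrt{a_ib_i}.
\]

After $T$ rounds we thus have $\Phi\le e^{-3\gamma^2T/8}\le e^{-\Lambda}$. As $c=2\theta$ on the active leaves, $\Phi$ is exactly their contribution to the sum in the lemma. Next, $b(\lambda_+)\le e^{-2\Lambda}a(\lambda_+)$, so $\lambda_+$ contributes at most $2e^{-\Lambda}a(\lambda_+)$. Likewise $\lambda_-$ contributes at most $2e^{-\Lambda}b(\lambda_-)$. Since $a(\lambda_+)+b(\lambda_-)\le1$, the total is at most $3e^{-\Lambda}=\eps$.
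\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
For $Z\in[-1,1]$, convexity and the inequality $\log(1+r)\le\sqrt r$ give
\begin{align*}
\log(1+e^{-cZ})&\le\frac{1+Z}2\log(1+e^{-c})+\frac{1-Z}2\log(1+e^{c})\\
&\le\frac{1+Z}2e^{-c/2}+\frac{1-Z}2e^{c/2}.
\end{align*}
Take $Z=Yu(X)$ and $c=c(X)$. The expectation of the right side is the sum in Lemma~\ref{lem-core} for the score $z_{\mathrm{al}}$, so $L(\etaf)\le\eps$. The bounds on depth and leaves hold by construction.
\end{proof}

\section{Proof of Theorem~\ref{thm-general}}\label{sup-general}

A \emph{comparison} with threshold $t$ and accuracy $\eps'$ on a region $A$ is built as follows. Run $\SM(\M(\cdot\mid A),z_t,\gamma,\eps')$. Merge the leaves with $c_\lambda\ge0$ into an upper exit and the others into a lower exit. A point is \emph{misrouted} if it takes the upper exit while $z_t=-1$, or the lower exit while $z_t=1$. The conditional mass misrouted at a leaf is $b(\lambda)\le b(\lambda)e^{c_\lambda/2}$ in the first case and $a(\lambda)\le a(\lambda)e^{-c_\lambda/2}$ in the second. By Lemma~\ref{lem-core}, the misrouted set has measure at most $\eps'\M(A)$.

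\subsection*{Part (a)}
Here $c^\star=\pm\infty$ and $z_0=\mathrm{sign}(Yu)$. Put $\ell=\log(2/\eps)$. Make one comparison on $\X$, with threshold $0$ and accuracy $\eps/(2\rho\ell)$. Give its exits the corrections $\pm\rho\ell$. A correctly routed point has loss $\log(1+e^{-\rho\ell|u|})\le e^{-\ell}=\eps/2$. Misrouting adds $\rho\ell|u|\le\rho\ell$ to this. The risk is thus at most $\eps$, and the number of splits is at most $11\gamma^{-3}\log^2(6\rho\ell/\eps)=O(\gamma^{-3}\log^2(\rho/\eps))$.

\subsection*{Part (b)}
The scale for the binary search is $\psi$, defined by
\[
g(t)=\frac{e^{-|t|/(4\rho)}}{1+|t|},\qquad\psi(c)=\int_0^cg(t)\,dt,\qquad G=\psi(\infty).
\]
Integrating over $[0,1]$ gives $G>1/2$. Cutting the integral at $4\rho$ gives $G\le\log(1+4\rho)+1/e\le4\log\rho$.

\begin{suplemma}\label{lem-scale}
Let $1/\rho\le|u|\le1$, $c^\star\in[-\infty,\infty]$, $c\in\mathbb R$ and $\delta>0$. If $|\psi(c)|\le G-\delta$ and $|\psi(c^\star)-\psi(c)|\le d$, then
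\[
\kl\bigl(\sigma(c^\star u)\,\|\,\sigma(cu)\bigr)\le4d^2e^d(1+d/\delta)^2 .
\]
\end{suplemma}

\begin{proof}
Put $s=|u|$ and let $I$ be the interval between $c$ and $c^\star$. The derivative of $v\mapsto\kl(\sigma(v)\|\sigma(w))$ is $\sigma'(v)(v-w)$, so the divergence equals $\int_Is^2\sigma'(st)\,|t-c|\,dt$. For $y\ge0$ we have $\sigma'(\pm y)\le e^{-y}$ and $1+y\le2e^{y/4}$. Also $s(1+|t|)\le1+s|t|$. Hence
\[
s^2\sigma'(st)\le\bigl(se^{-s|t|/4}\bigr)^2\bigl(e^{-s|t|/4}\bigr)^2\le4g(t)^2 .
\]
As $\int_Ig\le d$, the divergence is at most $4d\,\sup_{t\in I}g(t)|t-c|$. Since $g$ is unimodal, $|t-c|\min\{g(t),g(c)\}\le d$ for $t\in I$. It therefore suffices to show
\begin{equation}\label{eq-ratio}
g(t)/g(c)\le e^d(1+d/\delta)^2\qquad\text{for } t\in I\text{ with }|t|<|c| .
\end{equation}
For $y>0$ let $r(y)=G-\psi(y)=\int_y^\infty g$. Then $r(y)\le4\rho\,g(y)$. Moreover $\frac1{1+y}-g(y)=\frac{1-e^{-y/(4\rho)}}{1+y}\le\frac1{4\rho}$. Thus
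\[
-(\log g)'(y)=\frac1{4\rho}+\frac1{1+y}\le g(y)+\frac2{4\rho}\le g(y)+\frac{2g(y)}{r(y)} .
\]
Integrate from $|t|$ to $|c|$. Since $\psi(|c|)-\psi(|t|)\le d$ and $r(|c|)\ge\delta$, we get
\[
\log\frac{g(t)}{g(c)}\le d+2\log\frac{r(|t|)}{r(|c|)}\le d+2\log(1+d/\delta),
\]
which is \eqref{eq-ratio}.
\end{proof}

\paragraph{Construction.}
Let $D$ be the least integer such that $\delta=G2^{-D}\le\sqrt\eps/10$. Then $D\ge1$ and $2^D\le20G/\sqrt\eps$. Bisect $[-G,G]$ repeatedly into closed \emph{blocks}. For $0\le k\le D$ there are $2^{D-k}$ blocks of \emph{height} $k$, each of length $2^{k+1}\delta$.

Assign the region $\X$ to the top block. At a block of height $k\ge1$ with midpoint $\psi(t)$, make a comparison on its region with threshold $t$ and accuracy
\[
\eps_k=32^{-k}\exp(-2^{k+1}\delta).
\]
Assign the upper and lower exits to the upper and lower halves of the block. Null regions are routed arbitrarily. A block of height $0$ with midpoint $\psi(c)$ becomes a leaf with correction $c$. Note that $|\psi(c)|\le G-\delta$.

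\paragraph{Excess risk.}
Recall that $\etat=\sigma(c^\star u)$. For a point that is never misrouted, Lemma~\ref{lem-scale} applies with $d=\delta$ and bounds its divergence by $16\delta^2e^\delta\le18\delta^2$.

Now suppose a point is first misrouted at a block of height $k$. That block contains both $\psi(c^\star)$ and the midpoint $\psi(c)$ of the point's final block. Lemma~\ref{lem-scale} applies with $d=(2^{k+1}-1)\delta$ and bounds the divergence by
\[
64\cdot16^k\delta^2\exp(2^{k+1}\delta)=64\cdot2^{-k}\delta^2/\eps_k .
\]
The regions at height $k$ are disjoint, so these points have measure at most $\eps_k$. Summing over $k$ gives $\KL(\etat,\etaf)\le82\delta^2\le\eps$.

\paragraph{Size.}
We have $\log(3/\eps_k)\le5k+2^{k+1}\delta$, so $\log^2(3/\eps_k)\le50k^2+8\cdot4^k\delta^2$. Using $\sum_{k\ge1}k^22^{-k}=6$, the number of splits is at most
\[
\frac{11}{\gamma^3}\sum_{k=1}^D2^{D-k}\bigl(50k^2+8\cdot4^k\delta^2\bigr)
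\le\frac{11}{\gamma^3}\bigl(300\cdot2^D+16G^2\bigr)
\le\frac{11}{\gamma^3}\Bigl(\frac{6000\,G}{\sqrt\eps}+16G^2\Bigr).
\]
As $G\le4\log\rho$, this proves (b).

\subsection*{Using the confidence}
With $O(\log\rho)$ nodes we can sort points into the bins $2^{-i-1}\le|u|\le2^{-i}$, for $0\le i<\lceil\log_2\rho\rceil$.

For (a), make one comparison of accuracy $\eps/(4\ell)$, sort each exit into bins, and use the correction $\pm2^{i+1}\ell$ in bin $i$. Then $\ell\le|cu|\le2\ell$, and the same argument bounds the risk by $\eps$.

For (b), sort first. In bin $i$, replace $B$ by $2^{-i}B$. This makes the range equal to $2$ and leaves the family of level scores unchanged. Each bin then needs $O(\gamma^{-3}\eps^{-1/2})$ splits. \qed

\subsection*{Points of low confidence}
We justify the remark after Theorem~\ref{thm-general}. The corrections in parts (a) and (b) satisfy $|c|=O(\rho\log(2/\eps))$. In (b), this is because $\delta\le r(|c|)\le e^{-|c|/(4\rho)}$ whenever $|c|\ge4\rho$. A point with $|u|<1/\rho$ therefore has loss at most $\log2+|cu|=O(\log(2/\eps))$. The analysis of the other points is unchanged.

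\section{Proof of Theorem~\ref{thm-lower}}\label{sup-lower}

Both parts rest on one hard instance. Let $\X=\{-1,1\}\times[0,1]^{\mathbb N}$, with independent uniform coordinates $(W,\xi_1,\xi_2,\dots)$, and take the score $z=W$.

\begin{suplemma}\label{lem-adv}
Let $0<\gamma\le1/2$. There is a weak learner that answers each nonzero soft region, given as a function of its earlier answers, with a test of advantage at least $\gamma$. After $N$ calls, every guess of $W$ based on $h_1,\dots,h_N$ is wrong with probability at least
\[
\tfrac14\exp\bigl(-\sqrt{11\gamma^3N}\bigr).
\]
\end{suplemma}

\begin{proof}
Let $\kappa=\operatorname{artanh}\gamma$. By convexity $\kappa\le\gamma\log3$, so $8\kappa^3\le11\gamma^3$. The first $n$ answers cut $\X$ into finitely many non-null \emph{cells}, with masses $a_i,b_i$ and positions $\theta_i$. The construction keeps all these masses positive.

\emph{The weak learner.} Suppose call $n+1$ submits a soft region $f$ with position $\theta_f$. On a cell with $|\theta_i-\theta_f|\ge\kappa$, let $h_{n+1}$ be the constant $\mathrm{sign}(\theta_i-\theta_f)$. On any other cell put $v=\tanh(\theta_i-\theta_f)\in(-\gamma,\gamma)$. Use the fresh coordinate $\xi_{n+1}$ to define $h_{n+1}$ so that, for $s,w\in\{-1,1\}$,
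\[
\Pr[h_{n+1}=s\mid W=w,\ \text{cell }i]=\frac{(1+sv/\gamma)(1+sw\gamma)}{2(1+wv)} .
\]
These numbers are positive and sum to one over $s$. The child $\{h_{n+1}=s\}$ of the cell has mass ratio
\[
\frac{a_i}{b_i}\cdot\frac{1+s\gamma}{1-s\gamma}\cdot\frac{1-v}{1+v}=e^{2(\theta_f+s\kappa)},
\]
so its position is $\theta_f+s\kappa$.

Thus $h_{n+1}\tanh(\theta_j-\theta_f)\ge\gamma$ on every cell $j$ of the new partition. Let $f_j$ be the value of $f$ on that cell, and put $P_j=f_ja_j/a(f)$ and $Q_j=f_jb_j/b(f)$. These are probability vectors with $P_j=e^{2(\theta_j-\theta_f)}Q_j$. Hence
\[
\adv(h_{n+1};f)=\sum_j\frac{P_j-Q_j}2\,h_{n+1}(j)=\sum_j\frac{P_j+Q_j}2\,h_{n+1}(j)\tanh(\theta_j-\theta_f)\ge\gamma .
\]

\emph{The risk curve.} After $n$ answers, define for $\theta\in\mathbb R$
\[
r_n(\theta)=\log\sum_i\min\{e^{-\theta}a_i,\ e^{\theta}b_i\}.
\]
The least probability of guessing $W$ wrongly is $\exp r_n(0)$. We need three facts.
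\begin{enumerate}
\item[(F1)] $r_n$ is the minimum of finitely many functions $\log(xe^{-\theta}+ye^\theta)$ with $x,y\ge0$ and $x+y>0$, one for each way of choosing a term in every cell. Each of these is $1$-Lipschitz and has second derivative at most $1$.
\item[(F2)] $r_{n+1}\le r_n$, because the new partition refines the old one.
\item[(F3)] $r_{n+1}=r_n$ outside the window $(\theta_f-\kappa,\theta_f+\kappa)$. Indeed, a divided cell and its two children all have positions in the closure of the window. For $\theta$ outside the window, the same term attains the minimum for all three, and masses add.
\end{enumerate}

\emph{One answer sweeps a small area.} Consider the Moreau envelope
\[
m_n(\phi)=\min_{\theta\in\mathbb R}\bigl\{r_n(\theta)+\tfrac12(\theta-\phi)^2\bigr\}.
\]
The minimum is attained because $r_n$ is Lipschitz, and $m_{n+1}\le m_n$ by (F2). We claim that
\begin{equation}\label{eq-area}
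\int_{\mathbb R}\bigl(m_n(\phi)-m_{n+1}(\phi)\bigr)\,d\phi\le4\kappa^3 .
\end{equation}
Fix $\phi$ with $m_{n+1}(\phi)<m_n(\phi)$. Let $\theta^\ast$ minimize $F_\phi(\theta)=r_{n+1}(\theta)+\frac12(\theta-\phi)^2$. By (F3), $\theta^\ast$ lies in the window.

In $F_\phi$, replace $r_{n+1}$ by a function from (F1) that agrees with it at $\theta^\ast$. The result is a smooth majorant of $F_\phi$ that is also minimized at $\theta^\ast$, and its second derivative is at most $2$. Therefore
\begin{equation}\label{eq-parabola}
m_{n+1}(\phi)\le F_\phi(\theta)\le m_{n+1}(\phi)+(\theta-\theta^\ast)^2\qquad\text{for all }\theta .
\end{equation}
Apply \eqref{eq-parabola} at the endpoint of the window nearest to $\theta^\ast$. Since $r_n=r_{n+1}$ there,
\[
m_n(\phi)-m_{n+1}(\phi)\le\kappa^2 .
\]
Applying \eqref{eq-parabola} at both endpoints gives
\[
|F_\phi(\theta_f+\kappa)-F_\phi(\theta_f-\kappa)|\le4\kappa^2 .
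\]
The difference inside the absolute value is an affine function of $\phi$ with slope $-2\kappa$. So all $\phi$ with $m_{n+1}(\phi)<m_n(\phi)$ lie in one interval of length $4\kappa$. This proves \eqref{eq-area}.

\emph{A small error needs a large area.} Let $p=\exp r_N(0)$. We may assume $p<1/4$, and we put $\ell=\log(1/(4p))$. Since $r_0(\theta)=-\log2-|\theta|$,
\[
m_0(\phi)=-\log2-\tfrac12-|\phi|\ge-\log4-|\phi| .
\]
By (F1), $m_N(\phi)\le r_N(\phi)\le\log p+|\phi|$. Thus $m_0(\phi)-m_N(\phi)\ge(\ell-2|\phi|)_+$, and this function has integral $\ell^2/2$. Summing \eqref{eq-area} over the calls gives $\ell^2\le8\kappa^3N\le11\gamma^3N$, as required.
\end{proof}

The lemma holds for every sequence of queries, and independent randomness cannot improve the best guess. What follows therefore covers randomized boosters and wrappers too.

\subsection*{Part (a)}
Take $u\equiv1$ and $\etat=(1+W)/2$. The alignment score and all level scores equal $W$, so Lemma~\ref{lem-adv} applies. Its answers witness the WHA of \citet{soen} by Section~\ref{sup-wha}. On a cell with masses $a,b$, any prediction contributes log-loss at least $(a+b)H(a/(a+b))\ge\min\{a,b\}$. Hence $\eps\ge L(\etaf)\ge\frac14\exp(-\sqrt{11\gamma^3N})$, which rearranges to the claim.

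\subsection*{Part (b)}
Let $\delta=50\sqrt\eps\le1$ and $K=\lceil(\log\rho)/\delta\rceil$. Add to $\X$ an independent coordinate $J$, uniform on $\{0,\dots,K-1\}$. Set
\[
u=e^{-J\delta}\in[1/\rho,1],\qquad
\iota(\etat)=\begin{cases}1&\text{if }W=-1,\\ 1+\delta&\text{if }W=1.\end{cases}
\]
On the \emph{slice} $\{J=j\}$, the ideal correction takes the two values $e^{j\delta}$ and $(1+\delta)e^{j\delta}<e^{(j+1)\delta}$. A level score is therefore constant on all slices but at most one, where it equals $W$.

The weak learner keeps one copy of the weak learner of Lemma~\ref{lem-adv} for each slice. We describe its answer to a level score $z_t$ and a soft region $f$.

On the slices where $z_t$ is constant, it answers $h=z_t$. If there is no other slice, or if $f$ vanishes on it, it extends $h$ by a constant, and the advantage is $1$. Otherwise it passes the restriction of $f$ to the copy for the remaining slice, and uses that copy's answer there. This query is legitimate, because on that slice $u$ is constant and every earlier test is either constant or an answer of the same copy.

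Within that slice, let $x$ and $y$ be the fractions of the two masses on which $h=1$, so that $x-y\ge\gamma$. Let $p_+$ and $p_-$ be the shares of the slice in $a(f)$ and $b(f)$. The overall advantage is
\[
(1-p_+)+p_+x-p_-y\ge x-y\ge\gamma .
\]

So the WHA holds for every level score on every region, which is the hypothesis of Theorem~\ref{thm-general}. Calls in this part are understood to use level scores: the floor of Section~\ref{sec-setting} is positive here, so no weak learner can answer all calls on $z_{\mathrm{al}}$.

Suppose the copy for slice $j$ receives $N_j$ calls, so that $\sum_jN_j\le N$. The two values of $\etat$ differ by at least $\delta\sigma'(2)\ge\delta/10$. Guess $W$ according to which of them is nearer to $\etaf$. Where this guess is wrong, $|\etaf-\etat|\ge\delta/20$, and Pinsker's inequality gives $\kl(\etat\|\etaf)\ge\delta^2/200$. The function $n\mapsto\exp(-\sqrt{11\gamma^3n})$ is convex and decreasing, so Lemma~\ref{lem-adv} and Jensen's inequality give
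\[
\KL(\etat,\etaf)\ge\frac{\delta^2}{200}\cdot\frac1K\sum_j\frac14\exp\bigl(-\sqrt{11\gamma^3N_j}\bigr)
\ge\frac{25\eps}8\exp\bigl(-\sqrt{11\gamma^3N/K}\bigr).
\]
Since $25/8>e$, an excess risk of at most $\eps$ forces
\[
N>\frac K{11\gamma^3}\ge\frac{\log\rho}{550\,\gamma^3\sqrt\eps}.
\]
This completes the proof of Theorem~\ref{thm-lower}. \qed

\end{document}
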